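# On stochastic quasi-Newton methods for non-strongly convex optimization: The minimax rate and its exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic quasi-Newton (SQN) methods for minimizing an expectation of smooth convex functions without strong convexity. Yousefian, Nedić and Shanbhag proved that their iteratively regularized stochastic limited-memory BFGS method (IRS-LBFGS) has expected error $\mathcal O(k^{-1/3+\epsilon})$ without averaging. We obtain three results. (i) We change the gradient estimator and the stepsize, and keep the regularized LBFGS update. Under weaker assumptions, the non-averaged iterate held after $k$ gradient evaluations has expected error at most $(\frac12+o(1))\nu D/\sqrt k$, uniformly in the dimension. Here $D$ bounds the initial distance to a solution and $\nu^2$ bounds the gradient variance at that solution. This is half of the best guarantee we know of for any method. (ii) No method has a smaller dimension-free constant, so $\frac12$ is the exact asymptotic minimax constant. (iii) Retuning IRS-LBFGS cannot achieve this: up to a term caused by its vanishing damping, its exponent $1/3$ is the best possible over polynomial stepsize and regularization sequences.

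## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\triangleq \mathsf E[F(x,\xi)],\tag{SO}$$

where each $F(\cdot,\xi)$ is convex with an $L$-Lipschitz gradient and the law of $\xi$ is known only through samples. Stochastic approximation moves along a sampled gradient. An SQN method first multiplies that gradient by a matrix $H_k$ built from observed curvature. For merely convex $f$, Yousefian, Nedić and Shanbhag [1] proposed the iteration

$$x_{k+1}:=x_k-\gamma_kH_k\big(\nabla F(x_k,\xi_k)+\mu_k(x_k-x_0)\big),\qquad \mu_k\downarrow0.\tag{IR-SQN}$$

Their main theorem [1, Section 4.3] takes $H_k$ to be a regularized LBFGS matrix and gives $\mathsf E[f(x_k)]-f^*=\mathcal O(k^{-1/3+\epsilon})$ for large $k$, with a constant that depends on $n$.

**Motivation:** The minimax error for (SO) has order $\nu D/\sqrt k$ [2, 3], so the exponent $1/3$ leaves a polynomial gap. Growing batches improve the rate per iteration, but the bound of [4] still has exponent below $1/3$ in the number of gradient evaluations. The usual proofs of the exponent $1/2$ telescope squared distances to a solution, which fails when the metric changes at every step. We ask whether the gap is real, and what the best guarantee is for a method whose metric keeps changing.

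**Related research on rates:** First-order methods attain the order $\nu D/\sqrt k$, with acceleration [5] and for the last iterate [6, 7]. The smallest leading constant we know of is $1$. Grimmer and Shen [8] determined the exact worst case of stochastic gradient descent, which is $(1+o(1))\nu D/\sqrt k$ for the best horizon-dependent stepsizes. Condat and Richtárik [9] extended this to proximal steps. In those two papers the noise need not come from smooth convex sample functions, as it does in [1] and here. For (IR-SQN) with $H_k=\mathbf I$, Kassing, Weissmann and Döring [10] obtain the exponent $1/3$. Agafonov et al. [11] obtain the optimal order with inexact Hessians, but they assume a Lipschitz Hessian and add a multiple of the identity of order $k^{3/2}$ to the curvature model.

**Related research on the techniques:** Our gradient estimator combines known devices. Its inner recursion is SARAH [12]. Its outer recursion is a batched form of STORM [13], weighted as in ROOT-SGD [14]. Nesting such estimators appears in [15], and inequality (7) below is the SVRG variance bound [16]. Variance reduction was used to attain statistical constants under strong convexity in [14, 17], and to raise the exponent of descent-based analyses from $1/3$ to $1/2$ in [18]. Dimension-free eigenvalue bounds for LBFGS appear in [19, 20]. Our minimax bound uses Shannon's random codes [21] and a soft-covering argument [22]. The behaviour of the posterior mean for such codes is studied in [23]. That a history-dependent metric can create a harmful drift was observed for Adam in [24].

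**Contributions:**

(i) **Rate of convergence.** We give an iteratively regularized LBFGS method with $\mathcal O(mn)$ memory, where $m$ is the number of stored pairs. It does not know the horizon, and its current iterate after $k$ gradient evaluations satisfies

$$\mathsf E[f(x^{(k)})]-f^*\le\Big(\frac12+o(1)\Big)\frac{\nu D}{\sqrt k}\tag{1}$$

(Theorem 1). The variance is bounded only at one solution, and no constant depends on $n$. The same bound holds for arbitrary history-dependent matrices with slowly growing condition numbers (Proposition 1).

(ii) **Exact minimax constant.** The constant $\frac12$ cannot be lowered, even by a method that sees $k$ sample functions in full (Theorem 2).

(iii) **Sharpness for IRS-LBFGS.** We prove a lower bound for the algorithm of [1] with its actual LBFGS matrices (Theorem 3). It shows that the exponent $1/3$ belongs to the algorithm, and not only to its analysis.

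**Outline of the paper:** Section 2 states the scheme and the assumptions, and Section 3 analyzes it for general matrices. Section 4 specializes to LBFGS. Section 5 proves the two lower bounds, and Section 6 concludes. Four technical lemmas are proved in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm and $\mathbf I$ is the identity. The optimal value is $f^*$. The initial point $x_0$ is deterministic; a random one is handled by conditioning. A *gradient evaluation* is one computation of $\nabla F(x,\xi)$, so using a sample at two points counts twice.

## 2. Outline of the transported SQN scheme

The scheme keeps an average of sampled gradients and transports it to the current iterate by gradient differences. It runs in cycles $j=1,2,\ldots$. Given $\mu>0$, set

$$\mu_j\triangleq\frac{\mu}{j^2},\quad T_j\triangleq\lceil j^{14/5}\rceil,\quad \eta_j\triangleq\frac1{2(L+\mu)\sqrt{T_j}},\quad B_j\triangleq(j+1)^4-j^4,\quad \beta_j\triangleq\frac{B_j}{(j+1)^4}.\tag{2}$$

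Cycle $j$ starts from a point $z_j$ and an estimate $G_j$ of $\nabla f(z_j)$. Initially $z_1:=x_0$ and $G_1$ is one sampled gradient at $x_0$. Put $x_{j,0}:=z_j$ and $g_{j,0}:=G_j$. For $t=0,\ldots,T_j-1$, let

$$x_{j,t+1}:=x_{j,t}-\gamma_{j,t}H_{j,t}d_{j,t},\qquad d_{j,t}\triangleq g_{j,t}+\mu_j(x_{j,t}-x_0),\tag{IRT-SQN}$$

with the stepsize

$$\gamma_{j,t}\triangleq\eta_j\frac{d_{j,t}^TH_{j,t}d_{j,t}}{\|H_{j,t}d_{j,t}\|^2}\qquad(\gamma_{j,t}\triangleq0\text{ if }d_{j,t}=0).\tag{3}$$

After each step, draw a new sample $\xi_{j,t}$ and set

$$g_{j,t+1}:=g_{j,t}+\nabla F(x_{j,t+1},\xi_{j,t})-\nabla F(x_{j,t},\xi_{j,t}).\tag{4}$$

The cycle ends at $z_{j+1}:=x_{j,T_j}$ with a refresh of the estimate. Let $Y_j$ be the mean of $\nabla F(z_{j+1},\xi)-\nabla F(z_j,\xi)$ over $T_j$ new samples. Let $\widehat G_j$ be the mean of $\nabla F(z_{j+1},\xi)$ over $B_j$ further samples. Then

$$G_{j+1}:=(1-\beta_j)(G_j+Y_j)+\beta_j\widehat G_j.\tag{5}$$

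We write $x^{(k)}$ for the most recent iterate at the time of the $k$th gradient evaluation.

**Assumption 1 (Problem and samples).**

(a) For every $\xi$, the function $F(\cdot,\xi)$ is convex with an $L$-Lipschitz gradient. The function $f$ is finite and $\mathsf E[\nabla F(x,\xi)]=\nabla f(x)$.

(b) Some minimizer $x^*$ satisfies $\|x^*-x_0\|\le D$ and $\mathsf E[\|\nabla F(x^*,\xi)\|^2]\le\nu^2$.

(c) The samples are independent copies of $\xi$.

These conditions follow from those of the main theorem of [1], which bounds the variance at every point.

**Assumption 2 (Conditions on the matrices).** Each $H_{j,t}$ is symmetric, positive definite, and a measurable function of the samples drawn before it is used. For some $\kappa\ge1$ and $0\le\alpha<1/5$, its condition number is at most $\kappa_j\triangleq\kappa j^\alpha$.

No relation between consecutive matrices is required.

## 3. Convergence analysis

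Assumptions 1 and 2 hold throughout this section. We treat the error of $G_j$ as a linear perturbation of the objective. The steps of a cycle then descend on the perturbed objective, and the matrices affect only how quickly its minimizer is tracked. Put

$$S\triangleq\mu D^2+\frac{\nu^2}\mu,\qquad \ell\triangleq1+\frac L\mu,\qquad \epsilon\triangleq\frac15-\alpha.$$

Let $\mathcal F_j$ be the history up to the computation of $G_j$.

**Definition 1 (Perturbed regularized function).** Let $e_j\triangleq G_j-\nabla f(z_j)$ and

$$\Phi_j(x)\triangleq f(x)+e_j^T(x-x_0)+\frac{\mu_j}2\|x-x_0\|^2,\qquad \Gamma_j(x)\triangleq\Phi_j(x)-\min\Phi_j.$$

**Property 1.** The function $\Phi_j$ is $\mu_j$-strongly convex, its gradient is $(L+\mu)$-Lipschitz, and $2\mu_j\Gamma_j\le\|\nabla\Phi_j\|^2$. For all $x,z$, with the expectation taken over a new sample,

$$\mathsf E_\xi\|\nabla F(x,\xi)-\nabla F(z,\xi)\|^2\le2L\big(f(x)-f(z)-\nabla f(z)^T(x-z)\big),\tag{6}$$

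$$\mathsf E_\xi\|\nabla F(x,\xi)-\nabla F(z,\xi)\|^2\le4L\big(\Gamma_j(x)+\Gamma_j(z)\big).\tag{7}$$

Inequality (6) is the expectation of the same inequality for $F(\cdot,\xi)$ [25, Theorem 2.1.5]. When $z$ minimizes $\Phi_j$, its right side is at most $2L\Gamma_j(x)$. Passing through that minimizer gives (7).

**Lemma 1 (Bounds on the original objective).** For all $x$ and all $\lambda\in(0,1]$,

$$f(x)-f^*\le\frac{\Gamma_j(x)}\lambda+\frac{1+\lambda}{4\mu_j}\|e_j+\mu_j(x^*-x_0)\|^2,\tag{8}$$

$$f(x)-f^*+\frac{\mu_j}2\|x-x_0\|^2\le2\Gamma_j(x)+2\mu_jD^2+\frac{3\|e_j\|^2}{\mu_j}.\tag{9}$$

*Proof.* Strong convexity at the point $(1-\lambda)x+\lambda x^*$ gives

$$\min\Phi_j\le\Phi_j(x)-\lambda\big(\Phi_j(x)-\Phi_j(x^*)\big)-\frac{\mu_j}2\lambda(1-\lambda)\|x-x^*\|^2.$$

With $q\triangleq e_j+\mu_j(x^*-x_0)$, we also have

$$\Phi_j(x)-\Phi_j(x^*)=f(x)-f^*+q^T(x-x^*)+\frac{\mu_j}2\|x-x^*\|^2.$$

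Hence

$$f(x)-f^*\le\frac{\Gamma_j(x)}\lambda-q^T(x-x^*)-\frac{(2-\lambda)\mu_j}2\|x-x^*\|^2\le\frac{\Gamma_j(x)}\lambda+\frac{\|q\|^2}{2(2-\lambda)\mu_j}.$$

Since $1/(2-\lambda)\le(1+\lambda)/2$, this proves (8).

Let $U$ be the left side of (9). From $\Phi_j(x)-\Phi_j(x^*)\le\Gamma_j(x)$ and Young's inequality,

$$U\le\Gamma_j(x)+\frac{\mu_j}2D^2+\|e_j\|\big(D+\|x-x_0\|\big)\le\Gamma_j(x)+\mu_jD^2+\frac{3\|e_j\|^2}{2\mu_j}+\frac U2.$$

This gives (9). ∎

**Lemma 2 (Progress within a cycle).** Let $\rho_j\triangleq j^{\epsilon-4/5}/(16\ell\kappa)$. Then

$$\mathsf E\Big[\max_{0\le t\le T_j}\Gamma_j(x_{j,t})\,\Big|\,\mathcal F_j\Big]\le2\Gamma_j(z_j),\qquad \mathsf E[\Gamma_j(z_{j+1})\mid\mathcal F_j]\le(1-\rho_j)\Gamma_j(z_j).$$

*Proof.* All expectations are conditional on $\mathcal F_j$. Write $\eta=\eta_j$, $T=T_j$, $d_t=d_{j,t}$, $s_t=x_{j,t+1}-x_{j,t}$ and $V_t=\Gamma_j(x_{j,t})$. For a positive definite $H$ we have $\|Hd\|^2\le\lambda_{\max}(H)\,d^THd$ and $d^THd\ge\lambda_{\min}(H)\|d\|^2$. So (3) yields

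$$d_t^Ts_t=-\frac{\|s_t\|^2}\eta,\qquad \frac{\eta^2}{\kappa_j}\|d_t\|^2\le\|s_t\|^2\le\eta^2\|d_t\|^2.\tag{10}$$

The last bound and Assumption 1 show inductively that all iterates and gradient estimates are square integrable.

By (4), $r_t\triangleq d_t-\nabla\Phi_j(x_{j,t})$ is a martingale with $r_0=0$ and $\mathsf E\|r_{t+1}-r_t\|^2\le L^2\mathsf E\|s_t\|^2$. Put $P\triangleq\eta^{-1}\sum_{t<T}\mathsf E\|s_t\|^2$. Then

$$\eta\sum_{t<T}\mathsf E\|r_t\|^2\le\eta^2L^2TP\le P/4.\tag{11}$$

By convexity and smoothness, $V_{t+1}-V_t-(d_t-r_t)^Ts_t$ lies between $0$ and $\frac{L+\mu}2\|s_t\|^2\le\|s_t\|^2/(4\eta)$. Using (10) and $|r_t^Ts_t|\le\eta\|r_t\|^2+\|s_t\|^2/(4\eta)$, we get

$$-\frac5{4\eta}\|s_t\|^2-\eta\|r_t\|^2\le V_{t+1}-V_t\le-\frac1{2\eta}\|s_t\|^2+\eta\|r_t\|^2.$$

Summing and applying (11) gives

$$\mathsf EV_T\le V_0-\frac P4,\qquad \mathsf E\max_tV_t\le V_0+\frac P4,\qquad \mathsf EV_t\ge V_0-\frac{3P}2.\tag{12}$$

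The first of these implies $P\le4V_0$, so the second proves the first claim.

The third inequality in (12), together with Property 1, (10) and (11), gives

$$2\mu_j\eta T\Big(V_0-\frac{3P}2\Big)\le\eta\sum_{t<T}\mathsf E\|d_t-r_t\|^2\le2\kappa_jP+\frac P2\le\frac52\kappa_jP.$$

The number $u\triangleq\mu_j\eta T/\kappa_j=\sqrt T/(2\ell j^2\kappa_j)$ lies in $[8\rho_j,1/2]$. Thus $2uV_0\le(\frac52+3u)P\le4P$, and so $P/4\ge\rho_jV_0$. The second claim now follows from (12). ∎

**Lemma 3 (A recursive error bound).** Define

$$a_j\triangleq j^2\,\mathsf E[\Gamma_j(z_j)],\qquad b_j\triangleq\frac{j^4}\mu\mathsf E\|e_j\|^2,\qquad M_j\triangleq a_j+b_j+S,$$

$$v_j\triangleq\beta_j\frac{\nu^2}\mu+128\ell j^{-4/5}a_j+28\ell j^{-2}M_j.$$

Then $a_1+b_1\le3\ell^2S$. For all $j\ge1$, we have $\mathsf E[e_j]=0$ and

$$b_{j+1}\le(1-\beta_j)b_j+v_j,\qquad a_{j+1}\le(1-\rho_j)a_j+\frac{24M_j}j+\frac{v_j}2.\tag{13}$$

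*Proof.* We have $\mathsf E[e_1]=0$ and $\mathsf E\|e_1\|^2\le\mathsf E\|G_1\|^2\le2\nu^2+2L^2D^2$. Also $\Gamma_1(x_0)\le\|G_1\|^2/(2\mu)$. These give the initial bound.

By (5), $e_{j+1}=(1-\beta_j)e_j+\zeta$, where

$$\zeta\triangleq(1-\beta_j)\big(Y_j-\nabla f(z_{j+1})+\nabla f(z_j)\big)+\beta_j\big(\widehat G_j-\nabla f(z_{j+1})\big).$$

Given the history before the refresh, the two terms of $\zeta$ are independent and centered. In particular $\mathsf E[e_{j+1}]=0$.

Let $U$ be the left side of (9) at $x=z_{j+1}$. Lemmas 1 and 2 give $\mathsf E[U]\le3M_j/j^2$. Young's inequality and (6) give

$$\mathsf E_\xi\|\nabla F(z_{j+1},\xi)\|^2\le(1+1/j)\nu^2+2(j+1)LU.$$

We bound the variance of $Y_j$ by (7) and Lemma 2, and use $\beta_j\le4/(j+1)$. This gives

$$\frac{(j+1)^4}\mu\mathsf E\|\zeta\|^2\le\frac{(j+1)^4}\mu\cdot\frac{8La_j}{j^2T_j}+\frac{\beta_j}\mu\Big(\big(1+\tfrac1j\big)\nu^2+\frac{6(j+1)LM_j}{j^2}\Big)\le v_j.\tag{14}$$

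Since $(j+1)^4(1-\beta_j)=j^4$, the first recursion follows.

For the second, note that $(1-\beta_j)\mu_j\le\mu_{j+1}\le\mu_j$. Hence $\mu_{j+1}=(1-\beta_j)\mu_j+\beta_j\tilde\mu$ for some $\tilde\mu\in[0,\mu_j]$, and

$$\Phi_{j+1}(x)=\Psi(x)+\zeta^T(x-x_0),\qquad \Psi(x)\triangleq(1-\beta_j)\Phi_j(x)+\beta_j\Big(f(x)+\frac{\tilde\mu}2\|x-x_0\|^2\Big).$$

The function $\Psi$ is $\mu_{j+1}$-strongly convex. Its minimizer $p$ is determined before the refresh, and $\Psi(p)\ge(1-\beta_j)\min\Phi_j+\beta_jf^*$. Strong convexity gives

$$\min\Phi_{j+1}\ge\Psi(p)+\zeta^T(p-x_0)-\frac{\|\zeta\|^2}{2\mu_{j+1}}.$$

Therefore

$$\Gamma_{j+1}(z_{j+1})\le(1-\beta_j)\Gamma_j(z_{j+1})+\beta_jU+\zeta^T(z_{j+1}-p)+\frac{\|\zeta\|^2}{2\mu_{j+1}}.$$

The term linear in $\zeta$ has mean zero. Multiply by $(j+1)^2$ and take expectations. Lemma 2, (14), and the bounds $(j+1)^2(1-\beta_j)\le j^2$ and $(j+1)^2\beta_j\le8j$ give the second recursion. ∎

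In the rest of this section, $C$ denotes constants that depend only on $\ell$, $\kappa$ and $\alpha$.

**Lemma 4 (Solution of the recursion).** For all $j\ge1$, we have $a_j\le CSj^{-2\epsilon}$ and $b_j\le\nu^2/\mu+CSj^{-\epsilon}$.

*Proof.* See Appendix 7.1. ∎

**Proposition 1 (Convergence in mean and almost surely).** Under Assumptions 1 and 2, for every $k\ge1$,

$$\mathsf E[f(x^{(k)})]-f^*\le\frac1{4\sqrt k}\Big(\mu D^2+\frac{\nu^2}\mu\Big)\big(1+Ck^{-\epsilon/4}\big).\tag{15}$$

Moreover, $f(x^{(k)})\to f^*$ almost surely.

*Proof.* Let $\Delta_j\triangleq\max_tf(x_{j,t})-f^*$. Apply (8) with $\lambda=j^{-\epsilon}$. The cross term in the squared norm has mean zero because $\mathsf E[e_j]=0$. Lemmas 2 and 4 then give

$$j^2\,\mathsf E[\Delta_j]\le2j^\epsilon a_j+\frac{1+j^{-\epsilon}}4(b_j+\mu D^2)\le\frac S4(1+Cj^{-\epsilon}).$$

Thus $\sum_j\mathsf E[\Delta_j]<\infty$, which proves almost sure convergence.

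Cycle $i$ uses $4T_i+B_i$ evaluations, and we assign the initial evaluation to cycle 1. If evaluation $k$ belongs to cycle $j$, then $f(x^{(k)})-f^*\le\Delta_j$ and

$$j^4\le k\le(j+1)^4+4jT_j\le j^4(1+23j^{-1/5}).$$

Hence $j^{-2}\le k^{-1/2}(1+23j^{-1/5})$ and $j\ge(k/24)^{1/4}$. Since $\epsilon\le1/5$, (15) follows. ∎

## 4. An iteratively regularized stochastic LBFGS method with transport

### 4.1 Background

Take pairs $(s_1,y_1),\ldots,(s_m,y_m)$, oldest first, with $s_i^Ty_i>0$. Their LBFGS matrix is $H\triangleq H^{(m)}$, where

$$H^{(0)}:=\frac{s_m^Ty_m}{y_m^Ty_m}\mathbf I,\qquad H^{(i)}:=\Big(\mathbf I-\frac{y_is_i^T}{s_i^Ty_i}\Big)^TH^{(i-1)}\Big(\mathbf I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\frac{s_is_i^T}{s_i^Ty_i}.\tag{16}$$

This matrix is positive definite and satisfies the secant equation $Hy_m=s_m$. The two-loop recursion computes $Hd$ in $\mathcal O(mn)$ operations [26, Chapter 7]. By (16), multiplying a pair by a nonzero scalar leaves $H$ unchanged, and dividing every $y_i$ by $c>0$ multiplies $H$ by $c$.

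### 4.2 Outline of the stochastic LBFGS scheme

We regularize the pairs as in [1], with parameters $\tau>0$ and $\delta\ge0$. After each nonzero step we store

$$s:=x_{j,t+1}-x_{j,t},\qquad y:=g_{j,t+1}-g_{j,t}+\tau\mu_j^\delta s.\tag{17}$$

This needs no evaluation beyond (4). The matrix $H_{j,t}$ is the LBFGS matrix of the last $m$ stored pairs, or of all stored pairs if there are fewer. It is $\mathbf I$ if there are none.

**Lemma 5 (Properties of the matrices).** Under Assumption 1(a), these matrices are positive definite, and the condition number of $H_{j,t}$ is at most

$$(m+1)^2\Big(1+\frac L{\tau\mu^\delta}\Big)^{m+1}j^{2\delta(m+1)}.$$

*Proof.* See Appendix 7.2. ∎

### 4.3 Implementation and rate analysis

**Algorithm 1 (Iteratively regularized stochastic LBFGS with transport).**

*Input:* $x_0$, $L$, $m\ge1$, $\mu>0$, $\tau>0$, and $0\le\delta<\frac1{10(m+1)}$.

Set $z_1:=x_0$ and sample $G_1$. For $j=1,2,\ldots$, with the parameters (2):

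1. Set $x_{j,0}:=z_j$ and $g_{j,0}:=G_j$.
2. For $t=0,\ldots,T_j-1$:
   - compute $H_{j,t}d_{j,t}$ by the two-loop recursion;
   - take the step (IRT-SQN) with stepsize (3);
   - update the gradient estimate by (4);
   - if the step is nonzero, store the pair (17) and keep only the last $m$ pairs.
3. Set $z_{j+1}:=x_{j,T_j}$ and compute $G_{j+1}$ by (5).

**Theorem 1 (Rate analysis for Algorithm 1).** Let Assumption 1 hold.

(a) There is a constant $C$, depending only on $m$, $\delta$, $L/\mu$ and $L/(\tau\mu^\delta)$, such that for all $k\ge1$,

$$\mathsf E[f(x^{(k)})]-f^*\le\frac1{4\sqrt k}\Big(\mu D^2+\frac{\nu^2}\mu\Big)\Big(1+Ck^{-(1-10\delta(m+1))/20}\Big).$$

Thus every $\mu>0$ gives the rate $\mathcal O(k^{-1/2})$. For $\nu,D>0$, the choice $\mu=\nu/D$ gives (1).

(b) $f(x^{(k)})\to f^*$ almost surely.

(c) The memory is $\mathcal O(mn)$. The arithmetic that accompanies the first $k$ gradient evaluations is $\mathcal O(nk+mnk^{19/20})$.

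*Proof.* By Lemma 5, Assumption 2 holds with $\alpha=2\delta(m+1)<1/5$. Parts (a) and (b) follow from Proposition 1. For (c), the batch means can be accumulated in place. If evaluation $k$ belongs to cycle $j$, at most $jT_j\le2k^{19/20}$ two-loop recursions have been performed. ∎

## 5. Lower bounds

### 5.1 Comparison with arbitrary methods

The hard instances come from a random code whose rate is slightly above the capacity $\frac12\ln2$ of a Gaussian channel with unit signal-to-noise ratio. Let $w_1,\ldots,w_M,z$ be independent $N(0,\mathbf I/n)$ vectors in $\mathbb R^n$. Let $J$ be an independent uniform index in $\{1,\ldots,M\}$. Set

$$y\triangleq w_J+z,\qquad u_i\triangleq\frac{w_i}{\|w_i\|},\qquad \bar w\triangleq\mathsf E[w_J\mid y,w_1,\ldots,w_M].$$

**Lemma 6.** For every $\varepsilon>0$ and all large $n$, there is an $M$ such that $\mathsf E[\max_iu_i^T\bar w]\le\frac12+\varepsilon$.

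*Proof.* See Appendix 7.3. ∎

**Theorem 2 (Minimax lower bound).** For every $\varepsilon\in(0,\frac12)$ there is an $n_0$ with the following property. Let $n\ge n_0$, $k\ge1$, $L,\nu,D>0$ and $x_0=0$. Consider any randomized rule that is given $F$ and $k$ independent samples and returns a point $\hat x$. Then some instance satisfying Assumption 1, with gradient variance $\nu^2$ at every point, has

$$\mathsf E[f(\hat x)]-f^*\ge\Big(\frac12-\varepsilon\Big)\frac\nu{\sqrt k}\Big(D-\frac{2\nu}{L\sqrt k}\Big).$$

*Proof.* Put $\sigma\triangleq\nu/\sqrt k$ and $r\triangleq D-2\sigma/L$. We may assume $r>0$. Take $M$ from Lemma 6 applied with $\varepsilon/2$, and let $\mathcal P$ be the convex hull of the $u_i$. Given the code and $J$, define

$$F(x,\xi)\triangleq\frac L2\operatorname{dist}^2(x,r\mathcal P)-\xi^Tx,\qquad \xi\sim N\Big(\sigma w_J,\frac{\nu^2}n\mathbf I\Big).$$

Each $F(\cdot,\xi)$ is convex with an $L$-Lipschitz gradient, and the gradient variance is $\nu^2$.

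Write $x=r\pi+h$, where $r\pi$ is the projection of $x$ onto $r\mathcal P$. Then

$$f(x)=\frac L2\|h\|^2-\sigma w_J^Th-\sigma rw_J^T\pi\ge-\frac{\sigma^2\|w_J\|^2}{2L}-\sigma rw_J^T\pi.$$

At $x^*\triangleq ru_J+\sigma w_J/L$, the value of $f$ is at most $-\sigma^2\|w_J\|^2/(2L)-\sigma r\|w_J\|$. Since $\|\pi\|\le1$, the point $x^*$ is a minimizer, and

$$f(x)-f^*\ge\sigma r\big(\|w_J\|-w_J^T\pi\big).\tag{18}$$

On the event $A\triangleq\{\|w_J\|\le2\}$ we have $\|x^*\|\le D$, so the instance satisfies Assumption 1.

Given the code, the sample mean is sufficient for $J$, and it can be written as $\sigma y$. So the conditional mean of $w_J$, given the code, the samples and the rule's own randomness, is $\bar w$. If $\hat\pi\in\mathcal P$ corresponds to $\hat x$, then

$$\mathsf E[w_J^T\hat\pi]=\mathsf E[\bar w^T\hat\pi]\le\frac12+\frac\varepsilon2.$$

The bracket in (18) is at most $2\|w_J\|$. Hence

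$$\mathsf E[(f(\hat x)-f^*)\mathbf 1_A]\ge\sigma r\Big(\mathsf E\|w_J\|-\frac12-\frac\varepsilon2-2\mathsf E[\|w_J\|\mathbf 1_{A^c}]\Big).$$

As $n\to\infty$, $\|w_J\|\to1$ in mean square. So the right side is at least $(\frac12-\varepsilon)\sigma r$ for $n\ge n_0(\varepsilon)$, and strictly larger after increasing $n_0$. Some realization of the code and of $J$ in $A$ therefore gives the required instance. ∎

A method that makes $k$ gradient evaluations uses at most $k$ samples. Theorems 1 and 2 thus give the following.

**Corollary 1 (Exact minimax constant).** Fix $L,\nu,D>0$. Let $\mathcal R_k$ be the supremum over $n$ of the minimax expected error under Assumption 1 with $k$ gradient evaluations. Then

$$\lim_{k\to\infty}\sqrt k\,\mathcal R_k=\frac{\nu D}2.$$

The limit is the same if samples are counted instead of evaluations, or if the variance is bounded at every point.

### 5.2 Comparison with IRS-LBFGS

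In this subsection $k$ counts iterations of (IR-SQN). IRS-LBFGS [1] uses

$$\gamma_k=\gamma_0(k+1)^{-a},\qquad \mu_k=\mu_0(\lfloor k/2\rfloor+1)^{-b},\qquad \tau_k\triangleq\tau\mu_k^\delta.$$

At each odd $k$ it stores $s=x_k-x_{k-1}$ and $y=\nabla F(x_k,\xi_{k-1})-\nabla F(x_{k-1},\xi_{k-1})+\tau_ks$. For $k<2m-1$ it takes $H_k=\mathbf I$. Afterwards $H_k$ is the matrix (16) of the last $m$ pairs.

The obstruction is a drift caused by noise. An off-diagonal entry of $H_k$ can depend on the sign of a fluctuating coordinate, and this pushes a second, nearly flat coordinate away from the solution. The next lemma computes that entry. Let $e\triangleq(\cos\frac\pi8,\sin\frac\pi8)^T$, and let $C_m$ denote constants that depend only on $m$.

**Lemma 7.** Let $H$ be the LBFGS matrix of $m$ pairs in $\mathbb R^2$ with $\|s_i\|=1$ and $y_i=(\mathbf I+\Lambda_i)s_i$. Suppose each $\Lambda_i$ is diagonal and $\|\Lambda_i\|\le t\le\frac12$. Then $\|H-\mathbf I\|\le C_mt$ and

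$$\Big|H_{21}-\frac{(\Lambda_m)_{11}-(\Lambda_m)_{22}}4\Big|\le C_mt\Big(t+\max_i\|s_i-e\|\Big).$$

*Proof.* See Appendix 7.4. ∎

**Theorem 3 (Lower bound for IRS-LBFGS).** Fix $n\ge2$, $m\ge1$, positive $\gamma_0,\mu_0,\tau,a,b$, and $\delta\in[0,1]$ with $\delta b<\frac12$. There is a $c>0$ with the following property. For every large $K$, some instance satisfying Assumption 1 with $x_0=0$, $L=D=1$, and gradient variance at most $1$ everywhere, has

$$\max_{K\le k\le2K}\mathsf E[f(x_k)]-f^*\ge cK^{-(1+\delta b)/3}.$$

The exponent $(1+\delta b)/3$ is always below $1/2$. Every tuning for which [1] proves convergence in mean has $\delta b<1/(2(m+n))$. In its main theorem $\delta b<\epsilon/(2(m+n))$, so the exponent $1/3-\epsilon$ of that theorem is sharp up to $\mathcal O(\epsilon)$.

*Proof.* We may take $n=2$. Indeed, if $F$ ignores the other coordinates, the iterates and pairs stay in the plane, and $H_k$ acts there as the planar matrix.

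Let $\xi$ be uniform on $[-1,-\frac12]\cup[\frac12,1]$. In both instances below, all steps are then nonzero almost surely. Put

$$\omega\triangleq\frac{1+\delta b}3>\delta b,\qquad \lambda\triangleq K^{-\omega},\qquad \eta_k\triangleq\frac{\gamma_k}{\tau_k}\asymp(k+1)^{3\omega-1-a}.$$

The constants $c,C$ do not depend on $K$.

*Case 1: $a\ge2\omega$ or $b\le\omega$.* Here the steps are too short or the regularization is too strong. Let $\lambda'\triangleq c_1\lambda$ with $c_1\in(0,1]$, and take

$$F(x,\xi)\triangleq\frac{\lambda'}2\|x-e\|^2+\xi e^Tx.$$

The iterates are multiples of $e$. By the secant equation, $\gamma_kH_ke=\psi_ke$ with a deterministic $\psi_k$. It equals $\gamma_k$ for $k<2m-1$. Afterwards it equals $\gamma_k/(\lambda'+\tau_{k'})$, where $k'\le k$ is the last odd index. Uniformly in $\lambda'$, we have $\psi_k\le C\eta_k$ and $\psi_k(\lambda'+\mu_k)\le C\gamma_k\to0$.

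The mean $\bar v_k\triangleq\mathsf E[e^Tx_k]$ satisfies $\bar v_0=0$ and

$$\bar v_{k+1}=\big(1-\psi_k(\lambda'+\mu_k)\big)\bar v_k+\psi_k\lambda'.$$

So there is an index $k_0$, independent of $\lambda'$, such that $|\bar v_{k_0}|\le C\lambda'$ and $|\bar v_{k+1}|\le(1-\psi_k\mu_k)|\bar v_k|+\psi_k\lambda'$ for $k\ge k_0$. Hence

$$|\bar v_K|\le C\lambda'\Big(1+\min\Big\{\sum_{k<K}\eta_k,\ \frac1{\mu_K}\Big\}\Big)\le C\lambda'K^\omega=Cc_1.$$

Choose $c_1$ so that this is at most $\frac12$. Jensen's inequality gives $\mathsf E[f(x_K)]-f^*\ge\lambda'/8$.

*Case 2: $a<2\omega$ and $b>\omega$.* Let $\theta>0$ be a small constant, depending only on $m$ and $\tau_0$, and put $\ell_K\triangleq\theta\tau_K\le\frac14$. For $x=(u,v)$, take

$$F(x,\xi)\triangleq\phi(u)+\frac\lambda2v^2+\xi e^Tx,\qquad \phi(u)\triangleq\begin{cases}\ell_Ku^2/2,&u\le0,\\2\ell_Ku^2,&u>0.\end{cases}$$

Here $x^*=0$ and $f^*=0$. Suppose, for a contradiction, that $\mathsf E[f(x_k)]\le\lambda$ for all $k\in[K,2K]$.

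For large $K$ and $k$ in this range, we have $\mu_k\le\lambda\le\ell_K$, $\eta_k\asymp\eta_K$ and $1\le\tau_K/\tau_k\le2$. Write $g_k=(g_k^u,g_k^v)\triangleq\nabla f(x_k)+\mu_kx_k$. Then $g_k^u$ has the sign of $u_k$, and $\ell_K|u_k|\le|g_k^u|\le5\ell_K|u_k|$. Our supposition gives

$$\mathsf E[u_k^2]\le\frac{2\lambda}{\ell_K}\le2,\qquad \mathsf E[v_k^2]\le2,\qquad \mathsf E|g_k^v|\le3\lambda,\qquad \mathsf E\|g_k\|^2\le C\lambda.\tag{19}$$

*The matrices.* With $\widetilde H_k\triangleq\tau_kH_k$, the iteration reads

$$x_{k+1}=x_k-\eta_k\widetilde H_k(g_k+\xi_ke).$$

The matrix $\widetilde H_k$ is the LBFGS matrix of the pairs $(s,y/\tau_k)$. Each of these has $y/\tau_k=(\mathbf I+\Lambda)s$ with a diagonal $\Lambda=\operatorname{diag}(\theta',0)+o(1)$, uniformly as $K\to\infty$. Here $\theta'\in[\theta,8\theta]$ is a secant slope of $\phi'$ divided by $\tau_k$. Lemma 7 gives $\|\widetilde H_k-\mathbf I\|\le C_m\theta$ for $k\in[K,2K]$.

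Now let $K+2m\le k<2K$ and $R_k\triangleq\sum_{i=k-2m}^k\|g_i\|$. Each stored $s$ is a multiple of $\widetilde H_i(e+g_i/\xi_i)$ for some $i\in[k-2m,k)$. After scaling to unit length with a suitable sign, it lies within $C_m(\theta+R_k)$ of $e$. Let $\theta_k$ be the value of $\theta'$ for the newest pair. For large $K$, Lemma 7 gives

$$|(\widetilde H_k)_{21}-\theta_k/4|\le C_m(\theta^2+R_k).\tag{20}$$

*The drift.* Put $\varrho\triangleq\sqrt{\eta_K/\ell_K}$, so that $\eta_K/\varrho=\ell_K\varrho=\sqrt{\theta\gamma_K}\to0$. Define the convex function

$$W(u,v)\triangleq-v+\frac{3\theta}4u+\frac\theta8\Big(\sqrt{u^2+\varrho^2}-\varrho\Big).$$

Its gradient at $x_k$ is $(p_k,-1)$ with $p_k\in[\frac{5\theta}8,\frac{7\theta}8]$. Let $\mathsf E_k$ denote expectation given $\xi_0,\ldots,\xi_{k-1}$. Then

$$\mathsf E_k[W(x_{k+1})]-W(x_k)=\eta_kA_k+\mathsf E_k[Q_k],$$

where $A_k\triangleq-\nabla W(x_k)^T\widetilde H_kg_k$ and $Q_k\ge0$ is the remainder in the linearization of $W$ at $x_k$. By (20) and the bound on $\|\widetilde H_k-\mathbf I\|$,

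$$A_k\ge(\theta_k/4-p_k)g_k^u-C_m(\theta^2+R_k)|g_k^u|-C_m|g_k^v|.$$

Fix $\theta$ so small that $C_m\theta\le1/16$ for all the constants $C_m$ above.

If $u_{k-2},u_{k-1},u_k$ are all positive, then $\theta_k\ge4\theta$. If they are all negative, then $\theta_k\le2\theta$. In both situations $(\theta_k/4-p_k)g_k^u\ge\theta|g_k^u|/8$. Otherwise

$$|u_k|\le|u_k-u_{k-1}|+|u_{k-1}-u_{k-2}|\le C\eta_K(1+R_k),$$

so $|g_k^u|\le C\gamma_K(1+R_k)$. In every situation, therefore,

$$A_k\ge\frac\theta{16}|g_k^u|-C\mathcal E_k,\qquad \mathcal E_k\triangleq R_k^2+|g_k^v|+\gamma_K(1+R_k).$$

By (19) and $0<a<2\omega$, we have $\mathsf E[\mathcal E_k]\le C(\lambda+\gamma_K)=o(\sqrt{\gamma_K})$.

If $|u_k|>\varrho$, then $|g_k^u|\ge\sqrt{\theta\gamma_K}$. Suppose instead that $|u_k|\le\varrho$. Since $(\widetilde H_ke)_1\ge\frac12$ and $\xi_k$ is symmetric, $|u_{k+1}-u_k|\ge\eta_k/4$ with conditional probability at least $\frac12$. Also $\partial_u^2W\ge c/\varrho$ for $|u|\le2\varrho$, and $\eta_k/4\le\varrho$ for large $K$. Therefore

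$$\mathsf E_k[Q_k]\ge c\eta_k^2/\varrho\ge c\eta_K\sqrt{\gamma_K}.$$

Combining the two possibilities and taking expectations, we obtain for large $K$

$$\mathsf E[W(x_{k+1})-W(x_k)]\ge c\eta_K\sqrt{\gamma_K}.$$

Summing over $K+2m\le k<2K$ gives

$$\mathsf E[W(x_{2K})-W(x_{K+2m})]\ge cK^{3(\omega-a/2)}\to\infty.$$

But $|W(u,v)|\le|u|+|v|$, so (19) bounds the left side by a constant. This is a contradiction for large $K$. ∎

## 6. Concluding remarks

For expectations of smooth convex functions, the dimension-free minimax error is asymptotic to $\nu D/(2\sqrt k)$. The non-averaged iterates of an iteratively regularized LBFGS method attain it once the sampled gradient is replaced by a transported average. With a single sampled gradient, the LBFGS matrices create a drift that holds the worst-case exponent near $1/3$.

The results have limits. The constant $\frac12$ requires knowing $\nu/D$, although the exponent $\frac12$ does not. The remainder in Theorem 1 decays slowly and its constant may be very large, so the factor of two over first-order guarantees is asymptotic. We do not improve the deterministic rate of [1], and we report no experiments. The instances in Theorems 2 and 3 depend on the horizon, as is usual for worst-case bounds. Whether good curvature estimates provably shrink the remainder is left open.

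## 7. Appendix

### 7.1 Proof of Lemma 4

Let $b_j^+\triangleq\max\{b_j-\nu^2/\mu,0\}$, so that $M_j\le a_j+b_j^++2S$. By (13), for some $C_1$ depending only on $\ell$,

$$b_{j+1}^+\le(1-\beta_j)b_j^++C_1j^{-4/5}a_j+C_1j^{-2}(b_j^++S),$$

$$a_{j+1}\le(1-\rho_j+C_1j^{-4/5})a_j+C_1j^{-1}(b_j^++S).\tag{21}$$

Together with $a_1+b_1\le3\ell^2S$, these bound $a_j+b_j^+$ by a multiple of $S$ on any fixed range of $j$.

Put $A\triangleq32\ell\kappa C_1$ and $W_j\triangleq b_j^++Aj^{-\epsilon}a_j$. Since $C_1j^{-4/5}=\frac12\rho_jAj^{-\epsilon}$,

$$W_{j+1}\le\big(1-\beta_j+Cj^{-1-\epsilon}\big)b_j^++\Big(1-\frac{\rho_j}2+C_1j^{-4/5}\Big)Aj^{-\epsilon}a_j+CSj^{-1-\epsilon}.$$

We have $j\beta_j\to4$ and $j^{4/5}\rho_j\to\infty$. So both brackets are at most $1-1/j$ beyond an index that depends only on $\ell$, $\kappa$ and $\alpha$. From there on,

$$jW_{j+1}\le(j-1)W_j+CSj^{-\epsilon}.$$

Summing gives $W_j\le CSj^{-\epsilon}$, which proves the bound on $b_j$.

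For large $j$, (21) now gives $a_{j+1}\le(1-\rho_j/2)a_j+CS/j$. Let $\tilde a_j\triangleq j^{1/5+\epsilon}a_j$. Since $j\rho_j\to\infty$, for large $j$ we have

$$\tilde a_{j+1}\le\Big(1+\frac1j\Big)\Big[\Big(1-\frac{\rho_j}2\Big)\tilde a_j+CS\rho_j\Big]\le\Big(1-\frac{\rho_j}4\Big)\tilde a_j+2CS\rho_j.$$

By induction $\tilde a_j\le CS$. Since $\epsilon\le1/5$, we get $a_j\le CSj^{-2\epsilon}$. ∎

### 7.2 Proof of Lemma 5

Write $\tau_i\triangleq\tau\mu_i^\delta$. A pair stored in cycle $i\le j$ is a secant pair of $F(\cdot,\xi)+\frac{\tau_i}2\|\cdot\|^2$. Strong convexity, co-coercivity and $\tau_j\le\tau_i\le\tau_1$ give

$$s^Ty\ge\tau_j\|s\|^2>0,\qquad \|y\|^2\le(L+\tau_1)s^Ty.$$

Let $\chi\triangleq(L+\tau_1)/\tau_j=(1+L/\tau_1)j^{2\delta}$. The oblique projection $\mathbf I-ys^T/s^Ty$ has norm at most $\|s\|\|y\|/s^Ty\le\sqrt\chi$. Thus $\|H^{(0)}\|\le1/\tau_j$ and $\|H^{(i)}\|\le\chi\|H^{(i-1)}\|+1/\tau_j$. It follows that $\|H\|\le(m+1)\chi^m/\tau_j$.

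The inverses $B^{(i)}\triangleq(H^{(i)})^{-1}$ obey the BFGS formula [26]

$$B^{(i)}=B^{(i-1)}-\frac{B^{(i-1)}s_is_i^TB^{(i-1)}}{s_i^TB^{(i-1)}s_i}+\frac{y_iy_i^T}{s_i^Ty_i}\preceq B^{(i-1)}+(L+\tau_1)\mathbf I.$$

Since $B^{(0)}\preceq(L+\tau_1)\mathbf I$, we get $\|H^{-1}\|\le(m+1)(L+\tau_1)$. The product of the two bounds is $(m+1)^2\chi^{m+1}$. The same bounds hold with fewer than $m$ pairs. ∎

### 7.3 Proof of Lemma 6

Choose $\varrho\in(1/\sqrt2,1)$ with $\varrho/\sqrt2<\frac12+\varepsilon$. Then choose

$$\tfrac12\ln2<R'<R<-\tfrac12\ln(1-\varrho^2),\qquad M\triangleq\lceil\exp(nR)\rceil.$$

We bound the two terms in

$$\mathsf E\max_iu_i^T\bar w\le\tfrac12\mathsf E\max_iu_i^Ty+\mathsf E\|\bar w-y/2\|.$$

*First term.* Let $(g_1,g')$ be a standard Gaussian vector in $\mathbb R\times\mathbb R^{n-1}$, and let $t\triangleq\varrho/\sqrt{1-\varrho^2}$. For $i\ne J$, the vector $u_i$ is uniform on the sphere and independent of $y$. So

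$$\mathsf P(u_i^Ty\ge\varrho\|y\|)=\mathsf P(g_1\ge t\|g'\|)\le\mathsf E\exp(-t^2\|g'\|^2/2)=(1-\varrho^2)^{(n-1)/2}.$$

By the law of large numbers, $u_J^Ty/\|y\|\to1/\sqrt2$ in probability. A union bound shows that $\max_iu_i^Ty\le\varrho\|y\|$ with probability tending to one. This maximum never exceeds $\|y\|$, and $\mathsf E\|y\|^2=2$. Hence the first term is at most $\varrho/\sqrt2+o(1)$.

*Second term.* Let $Q_i$ be the ratio of the densities of $N(w_i,\mathbf I/n)$ and $N(0,2\mathbf I/n)$ at $y$. Let $\mathsf E_0$ refer to the law under which $y\sim N(0,2\mathbf I/n)$ is independent of the code. The true joint law of $y$ and the code has density $M^{-1}\sum_iQ_i$ with respect to this law, and $\bar w=\sum_iQ_iw_i/\sum_iQ_i$. Hence

$$\mathsf E\|\bar w-y/2\|=\mathsf E_0\Big\|\frac1M\sum_iZ_i\Big\|,\qquad Z_i\triangleq Q_i(w_i-y/2).$$

Under $\mathsf E_0$ and given $y$, the $Z_i$ are independent and identically distributed. They are centered because $\mathsf E[w_J\mid y]=y/2$.

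Split $Z_i$ according to whether $Q_i\le\exp(nR')$, and center both parts given $y$. Bound the average of the first parts by its standard deviation, and the average of the second parts by the triangle inequality. Changing back to the true law gives

$$\mathsf E\|\bar w-y/2\|\le\Big(\frac{\exp(nR')}M\,\mathsf E\|w_J-y/2\|^2\Big)^{1/2}+2\,\mathsf E\big[\|w_J-y/2\|\,\mathbf 1_{\{Q_J>\exp(nR')\}}\big].$$

Here $\mathsf E\|w_J-y/2\|^2=\frac12$, and

$$\frac1n\ln Q_J=\frac12\ln2-\frac12\|z\|^2+\frac14\|y\|^2\to\frac12\ln2$$

in probability. The first summand tends to zero because $R'<R$. The second tends to zero by the Cauchy–Schwarz inequality, because $R'>\frac12\ln2$. ∎

### 7.4 Proof of Lemma 7

Since $s_i^Ty_i\ge\frac12$, the matrix $H$ is a smooth function of $(s_i,\Lambda_i)_{i\le m}$ on a compact set. It equals $\mathbf I$ when all $\Lambda_i$ vanish, which gives the first claim.

By Taylor's theorem, $H-\mathbf I$ is a linear function of $(\Lambda_i)$ up to $\mathcal O(t^2)$, and the coefficients are Lipschitz in $(s_i)$. So it suffices to prove the second claim when every $s_i=e$.

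Let $e_\perp\triangleq(-\sin\frac\pi8,\cos\frac\pi8)^T$ and $\Lambda\triangleq\Lambda_m$. The secant equation gives $He=e-\Lambda e+\mathcal O(t^2)$. Because $s_i^Te_\perp=0$, the updates (16) do not change $e_\perp^TH^{(i)}e_\perp$. Therefore

$$e_\perp^THe_\perp=\frac{s_m^Ty_m}{y_m^Ty_m}=1-e^T\Lambda e+\mathcal O(t^2).$$

These two relations determine the symmetric matrix $H$:

$$H=\mathbf I-\Lambda+(e_\perp^T\Lambda e_\perp-e^T\Lambda e)\,e_\perp e_\perp^T+\mathcal O(t^2).$$

Up to $\mathcal O(t^2)$, its $(2,1)$ entry is $(\Lambda_{11}-\Lambda_{22})\cos\frac\pi4\sin\frac\pi8\cos\frac\pi8=(\Lambda_{11}-\Lambda_{22})/4$. ∎
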